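# A stochastic composite iterative method for strongly monotone problems over convex sets and linearly regular fixed point sets: limit laws, efficiency and evaluation cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strongly convex minimization, and more generally strongly monotone variational inequalities, over a closed convex subset $\Omega$ of a separable Hilbert space when the operator is observed with noise. We introduce a composite iterative scheme which stores a fixed number of vectors and evaluates each sample at a single point, possibly outside $\Omega$. We assume that the samples are Lipschitz with finite fourth moments and that their mean is differentiable at the solution with a Hölder remainder. The iterates then agree, up to $o(n^{-1/2})$ in $L^2$, with the exact solution of the problem perturbed by the mean of the first $n$ noise terms.

With one projection per sample, this holds for every nonempty closed convex set, without a constraint qualification, strict complementarity or an active manifold. We obtain a limit law when the solution is directionally differentiable under linear perturbations, and asymptotic efficiency when that derivative is linear.

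If $\Omega$ is the common fixed point set of countably many nonexpansive mappings satisfying a linear error bound, the projection can be replaced by evaluations of the mappings. In infinite dimensions we determine how many are needed: some method attains the above accuracy on all such problems with $n$ samples and $N_n\ge n$ evaluations if and only if $N_n/n\to\infty$.

**2020 Mathematics Subject Classifications:** 47H09; 47J25; 62L20; 90C15; 90C25.

**Keywords:** fixed point, nonexpansive mapping, generalized mixed equilibrium problem, variational inequality, stochastic approximation, asymptotic efficiency

## 1 Introduction

Throughout, $H$ is a separable real Hilbert space, and $C$ and $\Omega$ are nonempty closed convex subsets of $H$. We write $P_C$ for the metric projection onto $C$ and $F(T)$ for the fixed point set of a mapping $T$.

Given $\Theta:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R$ and $B:C\to H$, the generalized mixed equilibrium problem of Peng and Yao [1] asks for $x\in C$ with

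$$\Theta(x,y)+\langle Bx,y-x\rangle+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in C. \tag{1.1}$$

Its solution set is written $GMEP(\Theta,\varphi,B)$. For $\Theta=0$ and $\varphi=0$ we get the solution set $VI(C,B)$ of a variational inequality. Under the usual monotonicity assumptions, both are fixed point sets of nonexpansive mappings.

A central aim of iterative methods in this area is to solve

$$\min_{x\in\Omega}\ \frac\mu2\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x) \tag{1.2}$$

when $\Omega$ is an intersection of such sets and $P_\Omega$ is unavailable. Here $A$ is strongly positive and $h'=\gamma f$ for a contraction $f$. Following Yamada's hybrid steepest descent method [2] and the work of Yao et al. [3], Jung [4] gave in 2011 a strongly convergent composite scheme for (1.2) over

$$\Omega_1=\bigcap_{i=1}^\infty F(T_i)\cap VI(C,B_1)\cap GMEP(\Theta,\varphi,B). \tag{1.3}$$

These methods use the exact gradient of the objective. In estimation problems the objective is an expectation, and only noisy gradients are observed. This leads to the problem of finding $q\in\Omega$ such that

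$$\langle G(q),p-q\rangle\ge0,\quad\forall p\in\Omega,\qquad\text{where } G(x)=\mathbb E\,G(x,\xi), \tag{1.4}$$

from independent copies $\xi_1,\xi_2,\dots$ of $\xi$. Let $\Psi(w)$ denote the solution of (1.4) with $G+w$ in place of $G$, and put

$$\varepsilon_k=G(q,\xi_k)-G(q),\qquad\bar\varepsilon_n=\frac1n\sum_{k=1}^n\varepsilon_k,\qquad q_n=\Psi(\bar\varepsilon_n).$$

The point $q_n$ is the classical first-order description of the sample-average solution, which is obtained by storing all the samples and solving the empirical problem exactly; see Shapiro [5] and King and Rockafellar [6]. We therefore ask for an iterative method whose estimates $\hat x_n$ satisfy

$$\sqrt n\,\|\hat x_n-q_n\|\to0\quad\text{in probability}. \tag{1.5}$$

In 1992, Polyak and Juditsky [7] obtained the optimal limit law for $\Omega=\mathbb R^d$ by averaging stochastic gradient iterates. In 2021, Duchi and Ruan [8] identified the optimal covariance for finitely many smooth nondegenerate constraints and constructed methods attaining it. In 2024, Davis, Drusvyatskiy and Jiang [9] proved that the averages of

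$$x_{n+1}=P_\Omega\bigl(x_n-\alpha_nG(x_n,\xi_n)\bigr) \tag{1.6}$$

are optimal in $\mathbb R^d$ in the presence of a smooth active manifold and strict complementarity. For a recent Gaussian limit theorem for sequential quadratic programming, see [10]. Stochastic methods which use only individual constraints or nonexpansive mappings have also been studied [11–14], with the emphasis on convergence and rates.

There are two obstacles to (1.5) for a set such as $\Omega_1$. First, the set need not have an active manifold, and averaging (1.6) can lose the rate $n^{-1/2}$ even on a half-line (Remark 3.1). Second, replacing $P_\Omega$ by one nonexpansive step per sample can cause an error as large as the statistical error (Theorem 3.4).

In this article we overcome both, for strongly monotone $G$ under the moment and smoothness conditions of Section 2. With one projection per sample, our scheme satisfies (1.5) for every $\Omega$. Under a linear error bound, it satisfies (1.5) using the mappings instead, with a number of evaluations per sample which tends to infinity arbitrarily slowly. In infinite dimensions we show that no method, deterministic or randomized, can do so on all these problems with a bounded number per sample.

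The scheme corrects the current observation by a running mean of earlier ones. This idea underlies the unconstrained methods of [15,16], which evaluate a sample at two points. Evaluation at an extrapolated point was used for a similar purpose by Arnold et al. [17]. The new step in our proof is an exact identity, (3.4), which transfers an inequality for the descent iterates to the extrapolated points. It gives global stability without any analysis of the boundary of $\Omega$.

## 2 Preliminaries and lemmas

Put $\delta(x)=\operatorname{dist}(x,\Omega)$; this function is convex and 1-Lipschitz. We write $t_+=\max\{t,0\}$ and $|X|_p=(\mathbb E\|X\|^p)^{1/p}$. The letter $M$ denotes finite constants which may depend on the problem, the starting point and the parameter sequence, but not on the indices $k,n$.

We assume that $G(x,\xi)$ is jointly measurable and satisfies the following conditions:

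(H1) $\|G(x,\xi)-G(y,\xi)\|\le\ell(\xi)\|x-y\|$ for all $x,y\in H$, where $\mathbb E\ell(\xi)^4<\infty$, and $\mathbb E\|G(0,\xi)\|^4<\infty$;

(H2) for some $\sigma>0$, $\langle G(x)-G(y),x-y\rangle\ge\sigma\|x-y\|^2$ for all $x,y\in H$;

(H3) for some bounded linear operator $G'(q)$ and some $\nu\in(0,1]$,

$$G(x)=G(q)+G'(q)(x-q)+O(\|x-q\|^{1+\nu})\quad(x\to q).$$

By (H1) and (H2), $\Psi$ is well defined and $\sigma^{-1}$-Lipschitz, and $q=\Psi(0)$. Since $G$ is Lipschitz, the remainder estimate in (H3) holds on all of $H$.

For the version of the scheme without $P_\Omega$ we also assume:

(H4) $\Omega=\bigcap_iF(T_i)$ for finitely or countably many nonexpansive mappings $T_i:C\to C$, and there are given probabilities $\pi_i$ and a constant $\Lambda\ge1$ such that

$$\delta(x)^2\le\Lambda\sum_i\pi_i\|x-T_ix\|^2,\quad\forall x\in C.$$

For projections $T_i$, this is the linear regularity condition used for random projection methods; see [11,12].

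We call a pair $(p,g)\in\Omega\times H$ *admissible* if $\langle g,p'-p\rangle\ge0$ for all $p'\in\Omega$. To measure how well $x'$ replaces $P_\Omega x$, we use

$$\zeta(x,x')=\delta(x)^2+\sup_{p\in\Omega}\bigl(\|x'-p\|^2-\|x-p\|^2\bigr).$$

Taking $p=P_\Omega x$ shows that $\zeta(x,x')\ge\delta(x')^2$. The characteristic inequality of the projection gives $\zeta(x,P_\Omega x)=0$.

**Lemma 2.1** *If $(p,g)$ is admissible and $\alpha>0$, then for all $x,x'\in H$,*

$$\|x'-p\|^2\le\|x-p+\alpha g\|^2+\zeta(x,x').$$

*Proof* We have $\langle g,x-p\rangle\ge\langle g,x-P_\Omega x\rangle\ge-\|g\|\delta(x)$. Hence

$$\|x-p+\alpha g\|^2\ge\|x-p\|^2-2\alpha\|g\|\delta(x)+\alpha^2\|g\|^2\ge\|x-p\|^2-\delta(x)^2,$$

and the definition of $\zeta$ gives the result. □

Under (H4), put $U_i=\frac12(I+T_i)P_C$, and let $i_1,i_2,\dots$ be independent indices with law $\pi$. Define $\Pi_mx=x^{(m)}$ by

$$x^{(0)}=x,\qquad x^{(j)}=\beta_jx+(1-\beta_j)U_{i_j}x^{(j-1)},\qquad\beta_j=\frac2{j+2}.$$

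This is Halpern's iteration [18], with weights of the type used in [19]. It costs $m$ evaluations of the mappings and $m$ projections onto $C$.

**Lemma 2.2** *Under* (H4) *there is a constant $K$, depending only on $\Lambda$, such that for $x\in H$ and $m\ge1$,*

$$\zeta(x,\Pi_mx)\le\delta(x)^2,\qquad\mathbb E\,\zeta(x,\Pi_mx)\le\frac Km\,\delta(x)^2.$$

*Proof* For $y\in H$, $y'=P_Cy$ and $p\in\Omega$,

$$\|U_iy-p\|^2\le\|y'-p\|^2-\tfrac14\|y'-T_iy'\|^2\le\|y-p\|^2.$$

Taking $p=P_\Omega y'$ and using (H4) and $\delta(y')\le\delta(y)$, we get $\sum_i\pi_i\delta(U_iy)\le\rho\,\delta(y)$, where $\rho=(1-\frac1{4\Lambda})^{1/2}$.

Write $D=\delta(x)$, $\bar x^{(j)}=U_{i_j}x^{(j-1)}$ and $\zeta_j=\zeta(x,x^{(j)})$. Since $\delta$ is convex and $(1-\beta_j)\beta_{j-1}\le\beta_j$, induction gives

$$\mathbb E\,\delta(x^{(j)})\le\frac{\beta_jD}{1-\rho},\qquad(1-\beta_j)\,\mathbb E\,\delta(\bar x^{(j)})\le\frac{\rho\beta_jD}{1-\rho}.$$

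Expanding the squared norm of the convex combination which defines $x^{(j)}$, we obtain

$$\zeta_j-D^2\le(1-\beta_j)(\zeta_{j-1}-D^2)-\beta_j(1-\beta_j)\|x-\bar x^{(j)}\|^2.$$

As $\zeta_0=D^2$, it follows that $\zeta_j\le D^2$. Moreover, $\|x-\bar x^{(j)}\|^2\ge D^2-2D\delta(\bar x^{(j)})$, and so

$$\mathbb E\zeta_j\le(1-\beta_j)\mathbb E\zeta_{j-1}+K_0\beta_j^2D^2,\qquad K_0=\frac{1+\rho}{1-\rho}.$$

Since $2(1-\beta_j)\beta_{j-1}+\beta_j^2\le2\beta_j$, another induction gives $\mathbb E\zeta_j\le2K_0\beta_jD^2$. Take $K=4K_0$. □

Given $\theta_1=1$ and $\theta_n\in(0,1)$ for $n\ge2$, define the weights

$$\omega_{n,k}=\theta_k\prod_{j=k+1}^n(1-\theta_j),\quad1\le k\le n.$$

For each $n$ they sum to one. The next lemma is the updating formula for a variance (compare Welford [20]). We need it for an indefinite form.

**Lemma 2.3** *Let $Q$ be a quadratic form on a real vector space. For vectors $X_k$, put $\bar X_n=\sum_k\omega_{n,k}X_k$ and $W_n=\sum_k\omega_{n,k}Q(X_k-\bar X_n)$. Then $W_1=0$ and, for every vector $X$,*

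$$\sum_k\omega_{n,k}Q(X_k-X)=W_n+Q(\bar X_n-X), \tag{2.1}$$

$$W_n=(1-\theta_n)W_{n-1}+\theta_n(1-\theta_n)Q(X_n-\bar X_{n-1}),\quad n\ge2. \tag{2.2}$$

*Proof* The cross terms in (2.1) cancel. Applying (2.1) at time $n-1$ with $X=\bar X_n$ gives

$$W_n=(1-\theta_n)\bigl(W_{n-1}+Q(\bar X_{n-1}-\bar X_n)\bigr)+\theta_nQ(X_n-\bar X_n).$$

Substituting $\bar X_n=\bar X_{n-1}+\theta_n(X_n-\bar X_{n-1})$ gives (2.2). □

**Lemma 2.4** *Let $\lambda_n$ be nondecreasing, with $\lambda_1=1$ and $\lambda_n\to\infty$, and let $\theta_n=\lambda_n/n$ be strictly decreasing. For all real $a,b$ there is $M$ such that*

$$\sum_{k=1}^n\omega_{n,k}\,k^a\lambda_k^b\le Mn^a\lambda_n^b,\quad n\ge1.$$

*Proof* Put $s_n=n^a\lambda_n^b$ and $r_n=s_n^{-1}\sum_k\omega_{n,k}s_k$. Since $1\le\lambda_n/\lambda_{n-1}\le n/(n-1)$, we have $s_{n-1}/s_n\le1+c/n$ for some $c>0$. Once $\lambda_n\ge2c$,

$$r_n\le(1-\theta_n)(1+c/n)r_{n-1}+\theta_n\le(1-\theta_n/2)r_{n-1}+\theta_n\le\max\{r_{n-1},2\}.\qquad\square$$

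The corollaries use three known results.

**Lemma 2.5** ([21, Chapter 10], [22, Theorem 6.9]) *If $\varepsilon_k$ are independent, identically distributed, centered and square integrable in $H$, then $n^{-1/2}\sum_{k\le n}\varepsilon_k$ converges in law, and in the quadratic Wasserstein distance, to the centered Gaussian vector with the same covariance.*

**Lemma 2.6** ([23, Chapter 6]) *A Lipschitz mapping of $H$ into itself is Gâteaux differentiable outside a set which is null for every nondegenerate Gaussian measure.*

**Lemma 2.7** ([24, Lemma 25.23]) *Suppose that an $\mathbb R^d$-valued parameter has right derivative $\mathbb E[\phi\psi]$ at $t=0$ along each path of laws $(1+t\phi)P$, where $\phi$ is bounded and centered and $\psi$ is a fixed centered square integrable function. Then an estimator whose error is $n^{-1}\sum_{k\le n}\psi(\xi_k)+o_P(n^{-1/2})$ is asymptotically efficient at $P$ for this model. That is, it is regular and has the optimal normal limit of the Hájek–Le Cam convolution theorem.*

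## 3 Main results

In this section we introduce the scheme and compare its iterates with $q_n$. We then derive the limit laws and the lower bound on the number of evaluations.

**Theorem 3.1** *Let $\Omega$ be a nonempty closed convex subset of a separable real Hilbert space $H$, and assume* (H1)–(H3). *Let $\{\lambda_n\}$ satisfy:*

(C1) *$\lambda_1=1$, $\lambda_n$ is nondecreasing, $\lambda_n\to\infty$, and $\lambda_n/n$ is strictly decreasing;*

(C2) *$\lambda_n=O(n^{\nu/10})$.*

*Put $\alpha_n=\lambda_n^{4/3}/n$. Starting from $x_1\in H$ and $z_0=v_0=0$, define*

$$\begin{cases}
y_n=z_{n-1}+\lambda_n(x_n-z_{n-1}),\qquad Y_n=G(y_n,\xi_n),\\
d_n=v_{n-1}+\lambda_n^{-1}(Y_n-v_{n-1}),\\
x_{n+1}=\Pi^{(n)}(x_n-\alpha_nd_n),\\
z_n=z_{n-1}+\frac1n(y_n-z_{n-1}),\qquad v_n=v_{n-1}+\frac1n(Y_n-v_{n-1}),\quad n\ge1,
\end{cases} \tag{IS}$$

*where either*

(a) *$\Pi^{(n)}=P_\Omega$; or*

(b) (H4) *holds and $\Pi^{(n)}=\Pi_{m_n}$ with $m_n=\lceil\lambda_n^2\rceil$, all indices being drawn independently of each other and of the samples.*

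*Then there is a constant $M$ such that, for all $n\ge1$,*

$$\mathbb E\|z_n-q_n\|^2\le\frac M{n\lambda_n^{2/3}},\qquad\mathbb E\|x_{n+1}-q_n\|^2\le\frac M{n\lambda_n^{1/3}}.$$

*In particular, both $z_n$ and $x_{n+1}$ satisfy* (1.5).

The choice $\lambda_n=1+\log n$ is always allowed and uses none of the constants $\sigma,\nu,\Lambda$. To see the purpose of the extrapolation, suppose that $G$ is affine and the noise is additive. Then

$$d_n=G(x_n)+(1-\lambda_n^{-1})\bar\varepsilon_{n-1}+\lambda_n^{-1}\varepsilon_n,\quad n\ge2,$$

so $d_n$ is an almost noiseless value of the operator which defines $q_{n-1}$. For nonlinear $G$, the main task is to prove that the extrapolated points stay near $q$.

*Proof* Let $\mathcal F_n$ be generated by the samples and indices of the first $n$ iterations. Then $x_n$ and $y_n$ are $\mathcal F_{n-1}$-measurable, and $\xi_n$ is independent of $\mathcal F_{n-1}$. Put

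$$\theta_n=\frac{\lambda_n}n,\qquad\kappa_n=\frac{\theta_n}{\alpha_n}=\lambda_n^{-1/3},\qquad L_n=\lambda_n^4\log(n+1),$$

$$\tilde x_n=x_n-\alpha_nd_n,\qquad D_n=\delta(\tilde x_n),\qquad\zeta_n=\zeta(\tilde x_n,x_{n+1}).$$

We have

$$\delta(x_{n+1})^2\le\zeta_n\le D_n^2,\qquad\mathbb E[\zeta_n\mid\tilde x_n]\le K\lambda_n^{-2}D_n^2. \tag{3.1}$$

In case (b) this is Lemma 2.2, and in case (a) it holds with $K=0$. In particular, $\|x_{n+1}-q\|\le\|\tilde x_n-q\|$. By (H1) and induction, every vector in (IS) belongs to $L^4$.

The pair $(z_n,v_n)$ is the arithmetic mean of the pairs $(y_k,Y_k)$, $k\le n$. Moreover,

$$(y_n-z_{n-1},\,Y_n-v_{n-1})=\lambda_n(x_n-z_{n-1},\,d_n-v_{n-1}). \tag{3.2}$$

Hence the same pair is also the weighted mean $\sum_k\omega_{n,k}(x_k,d_k)$. On $H\times H$ define

$$Q(x,d)=\langle d,x\rangle-\frac\sigma2\|x\|^2,\qquad W_n=\sum_{k=1}^n\omega_{n,k}Q(x_k-z_n,d_k-v_n).$$

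We proceed in six steps.

**Step 1:** We show that, on every sample path and for every admissible pair $(p,g)$,

$$W_n+Q(z_n-p,v_n-g)+\frac{\kappa_n}2\|x_{n+1}-p\|^2\le\mathcal E_n(p,g):=\sum_{k=1}^n\omega_{n,k}e_k(p,g), \tag{3.3}$$

where

$$e_k(p,g)=\frac{\alpha_k}2\|d_k-g\|^2+\frac{\zeta_k}{2\alpha_k}+\frac{(\kappa_k-\sigma)_+}2\|x_k-p\|^2.$$

This is the telescoping argument of online gradient descent (compare [25]). By Lemma 2.1,

$$\|x_{k+1}-p\|^2\le\|x_k-p-\alpha_k(d_k-g)\|^2+\zeta_k.$$

Expanding and multiplying by $\kappa_k/2$, we get

$$\frac{\kappa_k}2\|x_{k+1}-p\|^2+\theta_kQ(x_k-p,d_k-g)\le(1-\theta_k)\frac{\kappa_k}2\|x_k-p\|^2+\theta_ke_k(p,g).$$

Since $\kappa_k$ is nonincreasing and $\theta_1=1$, iteration gives

$$\frac{\kappa_n}2\|x_{n+1}-p\|^2+\sum_k\omega_{n,k}Q(x_k-p,d_k-g)\le\mathcal E_n(p,g).$$

Now (2.1) gives (3.3). As (3.3) holds for all admissible pairs at once, the pair may depend on the samples.

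**Step 2:** We transfer (3.3) to the extrapolated points. Put $V_n=\sum_{k\le n}Q(y_k-z_n,Y_k-v_n)$. Apply (2.2) once with the uniform weights and once with the weights $\omega_{n,k}$. By (3.2), for $n\ge2$,

$$V_n-V_{n-1}=\frac{n-1}n\lambda_n^2\,Q(x_n-z_{n-1},d_n-v_{n-1})=(n-1)\lambda_n\Bigl(\frac{W_n}{1-\theta_n}-W_{n-1}\Bigr).$$

Since $V_1=W_1=0$, summation yields

$$V_n=a_nW_n+\sum_{k=2}^{n-1}c_kW_k,\qquad a_k=\frac{k(k-1)\lambda_k}{k-\lambda_k},\quad c_k=a_k-k\lambda_{k+1}. \tag{3.4}$$

For $k\ge2$ we have $\theta_k\le\theta_2<1$, and therefore

$$k\le a_k\le Mk\lambda_k,\qquad c_k\le\frac{\lambda_k(\lambda_k-1)}{1-\theta_k}\le M\lambda_k^2.$$

If $\lambda_k\ge2$, then $a_k\ge(k+1)\lambda_k\ge k\lambda_{k+1}$. Thus $c_k\ge0$ for all but finitely many $k$.

Define

$$S_n=\sum_{k=1}^n\|y_k-q\|^2,\qquad I_n=\sum_{k=1}^n\langle Y_k-G(y_k),y_k-q\rangle.$$

By (H2) and (2.1),

$$\frac\sigma2S_n+I_n\le\sum_{k=1}^nQ(y_k-q,Y_k-G(q))=V_n+nQ(z_n-q,v_n-G(q)).$$

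Insert (3.4), and use (3.3) with the admissible pair $(q,G(q))$. For $n\ge2$ we obtain

$$\frac\sigma2S_n+\frac{n\kappa_n}2\|x_{n+1}-q\|^2\le-I_n+n\mathcal E_n(q,G(q))+(a_n-n)W_n+\sum_{k=2}^{n-1}c_kW_k. \tag{3.5}$$

**Step 3:** Put $\Gamma_n=1+\max_{k\le n}|y_k-q|_4^2$. We show that

$$|\mathcal E_n(q,G(q))|_2+|(W_n)_+|_2\le M\alpha_n\Gamma_n. \tag{3.6}$$

Since $\lambda_n\ge1$, the vectors $x_n,z_n$ are convex combinations of $y_1,\dots,y_n$, and $d_n,v_n$ are convex combinations of $Y_1,\dots,Y_n$, with deterministic coefficients. By (H1), the $L^4$ norms of $x_n-q$, $z_n-q$, $Y_n$, $d_n$ and $v_n$ are therefore at most $M\Gamma_n^{1/2}$.

From (3.1),

$$\mathbb E\,\delta(x_{k+1})^4\le\mathbb E[\zeta_kD_k^2]\le K\lambda_k^{-2}\,\mathbb ED_k^4.$$

Also $D_{k+1}\le\delta(x_{k+1})+\alpha_{k+1}\|d_{k+1}\|$ and $\alpha_k\le2\alpha_{k+1}$. Hence

$$\frac{|D_{k+1}|_4}{\alpha_{k+1}}\le2(K\lambda_k^{-2})^{1/4}\,\frac{|D_k|_4}{\alpha_k}+M\Gamma_{k+1}^{1/2}.$$

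The coefficient on the right tends to zero, and $\Gamma_k$ is nondecreasing. Thus $|D_k|_4\le M\alpha_k\Gamma_k^{1/2}$. The same bound holds for $|\delta(x_k)|_4$, because $\delta(x_k)\le D_{k-1}$ for $k\ge2$. By the convexity of $\delta$ and Lemma 2.4, we arrive at

$$|D_n|_4+|\delta(z_n)|_4\le M\alpha_n\Gamma_n^{1/2}. \tag{3.7}$$

Let $(p,g)$ be either of the admissible pairs $(q,G(q))$ and $(P_\Omega z_n,0)$. In both cases $\|p-q\|\le\|z_n-q\|$. Since $(\kappa_k-\sigma)_+$ vanishes for large $k$, we have

$$(\kappa_k-\sigma)_+\le M\alpha_k\lambda_k^{-2}. \tag{3.8}$$

Together with $\zeta_k\le D_k^2$ and (3.7), this gives $|e_k(p,g)|_2\le M\alpha_k\Gamma_n$ for $k\le n$. By Lemma 2.4, $|\mathcal E_n(p,g)|_2\le M\alpha_n\Gamma_n$. Finally, (3.3) for the second pair gives

$$W_n\le\mathcal E_n(P_\Omega z_n,0)+\|v_n\|\delta(z_n)+\frac\sigma2\delta(z_n)^2.$$

As $\{\alpha_n\}$ is bounded, (3.6) follows from (3.7).

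**Step 4:** We show that

$$\sup_n\Gamma_n<\infty,\qquad|S_n|_2\le ML_n. \tag{3.9}$$

Put $\Phi_n=S_n+n\kappa_n\|x_{n+1}-q\|^2$. In (3.5), the finitely many terms with $c_k<0$ have finite $L^2$ norm. In the other terms we may replace $W_k$ by $(W_k)_+$. By (3.6),

$$|\Phi_n|_2\le M|I_n|_2+M\Gamma_n\Bigl(n\lambda_n\alpha_n+\sum_{k\le n}\lambda_k^2\alpha_k\Bigr)\le M|I_n|_2+M\Gamma_nL_n. \tag{3.10}$$

We have $\|z_k-q\|^2\le S_k/k$ and $\lambda_{k+1}\le2\lambda_k$. The definition of $y_{k+1}$ therefore gives

$$\|y_{k+1}-q\|^2\le2\lambda_{k+1}^2\bigl(\|x_{k+1}-q\|^2+\|z_k-q\|^2\bigr)\le\frac{M\lambda_k^3}k\,\Phi_k. \tag{3.11}$$

The sequence $I_n$ is a square integrable martingale. By (H1) and (3.11),

$$|I_n|_2^2\le M\sum_{k\le n}\mathbb E\bigl(\|y_k-q\|^2+\|y_k-q\|^4\bigr)\le M+M|\Phi_n|_2+M\sum_{k<n}\frac{\lambda_k^6}{k^2}|\Phi_k|_2^2.$$

Square (3.10), insert this bound, and absorb the linear term by Young's inequality. We get

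$$|\Phi_n|_2^2\le M\Gamma_n^2L_n^2+M\sum_{k<n}\frac{\lambda_k^6}{k^2}|\Phi_k|_2^2.$$

By (C2), $\sum_k\lambda_k^6/k^2<\infty$, and $\Gamma_nL_n$ is nondecreasing. The discrete Gronwall inequality thus gives $|\Phi_n|_2\le M\Gamma_nL_n$. Returning to (3.11), we find

$$|y_{n+1}-q|_4^2\le M\,\frac{\lambda_n^7\log(n+1)}n\,\Gamma_n\le\frac12\Gamma_n$$

for all large $n$. For these $n$ we have $\Gamma_{n+1}\le\max\{\Gamma_n,2\}$. This proves (3.9).

**Step 5:** We show that $b_n:=v_n-G(z_n)-\bar\varepsilon_n$ satisfies

$$\mathbb E\|b_n\|^2\le\frac M{n\lambda_n}. \tag{3.12}$$

Write

$$b_n=\Bigl(\frac1n\sum_{k\le n}G(y_k)-G(z_n)\Bigr)+\frac1n\sum_{k\le n}\bigl(Y_k-G(y_k)-\varepsilon_k\bigr).$$

In the first bracket the affine part of the expansion (H3) cancels, because $z_n$ is the mean of the $y_k$. By Jensen's inequality, the norm of the bracket is at most $M(S_n/n)^{(1+\nu)/2}$. The second sum consists of martingale differences, and by (H1) its second moment is at most $M\,\mathbb ES_n$. Hence (3.9) gives

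$$\mathbb E\|b_n\|^2\le M(L_n/n)^{1+\nu}+ML_n/n^2\le Mn^{-1-\nu}L_n^2.$$

By (C2), $\lambda_nL_n^2=\lambda_n^9\log^2(n+1)=O(n^\nu)$, which proves (3.12).

**Step 6:** We compare the iterates with $q_n$. Put $g_n=G(q_n)+\bar\varepsilon_n$. The pair $(q_n,g_n)$ is admissible, and we estimate the terms of (3.3) for this pair.

First, $v_n-g_n=G(z_n)-G(q_n)+b_n$. By (H2) and Young's inequality,

$$Q(z_n-q_n,v_n-g_n)\ge\frac\sigma4\|z_n-q_n\|^2-\frac1\sigma\|b_n\|^2. \tag{3.13}$$

Second, put $s_k=y_k-z_{k-1}$. By (2.2) and (3.2),

$$W_n=\sum_{k=2}^n\omega_{n,k}(1-\theta_k)\lambda_k^{-2}\,Q(s_k,Y_k-v_{k-1}).$$

Since $v_{k-1}=G(z_{k-1})+\bar\varepsilon_{k-1}+b_{k-1}$, condition (H2) gives

$$\mathbb E\bigl[Q(s_k,Y_k-v_{k-1})\mid\mathcal F_{k-1}\bigr]\ge\frac\sigma2\|s_k\|^2-\langle\bar\varepsilon_{k-1}+b_{k-1},s_k\rangle\ge-\frac1{2\sigma}\|\bar\varepsilon_{k-1}+b_{k-1}\|^2.$$

By (3.12), the last expression has expectation at least $-M/k$. Lemma 2.4 now yields

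$$\mathbb EW_n\ge-\frac M{n\lambda_n^2}. \tag{3.14}$$

Third, by (3.9), (3.12) and (C2), $\mathbb E\|v_k-G(q)\|^2\le ML_k/k\le M\lambda_k^{-2}$. Also $|Y_k|_2\le M$. The formula

$$d_k-G(q)=(1-\lambda_k^{-1})(v_{k-1}-G(q))+\lambda_k^{-1}(Y_k-G(q))$$

therefore gives $\mathbb E\|d_k-G(q)\|^2\le M\lambda_k^{-2}$. Since $G$ and $\Psi$ are Lipschitz, $\mathbb E\|g_n-G(q)\|^2\le M/n$. Hence

$$\mathbb E\|d_k-g_n\|^2\le M\lambda_k^{-2},\quad k\le n.$$

By (3.1), (3.7) and (3.9), $\mathbb E\zeta_k\le M\alpha_k^2\lambda_k^{-2}$. Using (3.8) and $\mathbb E\|x_k-q_n\|^2\le M$, we conclude that $\mathbb Ee_k(q_n,g_n)\le M\alpha_k\lambda_k^{-2}$. By Lemma 2.4,

$$\mathbb E\,\mathcal E_n(q_n,g_n)\le M\alpha_n\lambda_n^{-2}=\frac M{n\lambda_n^{2/3}}. \tag{3.15}$$

Taking expectations in (3.3) and inserting (3.12)–(3.15), we obtain

$$\frac\sigma4\,\mathbb E\|z_n-q_n\|^2+\frac{\lambda_n^{-1/3}}2\,\mathbb E\|x_{n+1}-q_n\|^2\le\frac M{n\lambda_n^{2/3}}.$$

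Both assertions follow. □

**Corollary 3.2** *Under the hypotheses of Theorem 3.1, let $Z$ be a centered Gaussian vector with the covariance of $G(q,\xi)$.*

(i) *The quadratic Wasserstein distance between the laws of $\sqrt n(z_n-q)$ and $\sqrt n\bigl(\Psi(Z/\sqrt n)-q\bigr)$ tends to zero.*

(ii) *If $\Psi'(w)=\lim_{t\downarrow0}t^{-1}(\Psi(tw)-q)$ exists in norm for every $w\in H$, then*

$$\sqrt n(z_n-q)\to\Psi'(Z)\ \text{ in law},\qquad n\,\mathbb E\|z_n-q\|^2\to\mathbb E\|\Psi'(Z)\|^2.$$

(iii) *If, in addition, $\Psi'$ is linear, then the limit is Gaussian, and $z_n$ is asymptotically efficient in the sense of Lemma 2.7 for every finite family of bounded linear functionals of $q$.*

(iv) *Suppose that almost every $G(\cdot,\xi)$ is $\sigma$-strongly monotone, and let $\hat q_n$ solve* (1.4) *for $G_n=n^{-1}\sum_{k\le n}G(\cdot,\xi_k)$. Then $\sqrt n\|z_n-\hat q_n\|\to0$ in probability, whether or not $\Psi'$ exists.*

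*Proof* The mappings $\Psi_n(w)=\sqrt n(\Psi(w/\sqrt n)-q)$ are $\sigma^{-1}$-Lipschitz and vanish at zero. With $Z_n=\sqrt n\,\bar\varepsilon_n$, Theorem 3.1 shows that $\sqrt n(z_n-q)-\Psi_n(Z_n)\to0$ in $L^2$. Lemma 2.5 gives (i). In case (ii), $\Psi_n(Z)\to\Psi'(Z)$ in $L^2$ by dominated convergence, and so (ii) follows from (i).

For (iii), note that $\Psi_n\to\Psi'$ uniformly on compact sets and that $\{Z_n\}$ is tight. Hence

$$z_n-q=\frac1n\sum_{k\le n}\Psi'\varepsilon_k+o_P(n^{-1/2}).$$

Replace the law $P$ of $\xi$ by $(1+t\phi)P$, with $\phi$ bounded and centered. Then $G$ becomes $G+tG_\phi$, where $G_\phi(x)=\mathbb E[\phi(\xi)G(x,\xi)]$ is Lipschitz. For small $t>0$ this operator is strongly monotone, and its solution satisfies $q^t=\Psi(tG_\phi(q^t))$. It follows that $q^t-q=O(t)$, and then that $q^t=\Psi(tG_\phi(q))+O(t^2)$. Therefore

$$t^{-1}(q^t-q)\to\Psi'G_\phi(q)=\mathbb E[\phi(\xi_1)\Psi'\varepsilon_1].$$

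Lemma 2.7 now applies. In case (b) we regard a sequence of indices as part of each observation.

For (iv), the variational inequalities for $\hat q_n$ and $q_n$ and the strong monotonicity of $G_n$ give

$$\sigma\sqrt n\,\|\hat q_n-q_n\|\le\sqrt n\,\|G_n(q_n)-G(q_n)-\bar\varepsilon_n\|=\|\Delta_n(Z_n)\|,$$

where

$$\Delta_n(w)=\sqrt n\,\bigl[(G_n-G)(\Psi(w/\sqrt n))-(G_n-G)(q)\bigr].$$

For fixed $w$, (H1) gives $\mathbb E\|\Delta_n(w)\|^2\le M\|w\|^2/n$. The Lipschitz constant of $\Delta_n$ is at most $\sigma^{-1}\bigl(n^{-1}\sum_{k\le n}\ell(\xi_k)+\mathbb E\ell\bigr)$, which is bounded in probability. Using finite nets, we see that $\Delta_n\to0$ in probability uniformly on each compact set. The tightness of $\{Z_n\}$ and Theorem 3.1 finish the proof. □

We now return to Jung's problem. Let $B_1,B:C\to H$ be inverse-strongly monotone with constants $a$ and $b$. Assume that the resolvent

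$$J_rx=\Bigl\{z\in C:\ \Theta(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0\ \ \forall y\in C\Bigr\}$$

is everywhere defined, single-valued and nonexpansive. This holds under the hypotheses of [4, Lemma 2.2].

**Corollary 3.3** *Let $T_i:C\to C$ $(i\ge1)$ be nonexpansive, and put*

$$T_0=J_r(I-rB),\qquad T_{-1}=P_C(I-sB_1),\qquad0<r\le2b,\quad0<s\le2a.$$

*Suppose that the set $\Omega_1$ in* (1.3) *is nonempty and that $\{T_i\}_{i\ge-1}$ satisfies the error bound in* (H4). *Let $A$ be bounded and self-adjoint with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$. Let $f:H\to H$ be a contraction with constant $k$ whose Fréchet derivative is locally Hölder continuous, and let $h'=\gamma f$, where $\mu,\gamma>0$ and $\gamma k<1+\mu\bar\gamma$. Suppose that $G(x,\xi)=G_0(x,\xi)-u$, where $G_0$ satisfies* (H1) *and has mean $I+\mu A-\gamma f$.*

*Run* (IS) *in the form* (b) *with $\lambda_n=1+\log n$. For every $u\in H$, the conclusions of Theorem 3.1 and Corollary 3.2*(i) *hold, with $q$ the solution of* (1.2) *over $\Omega_1$. For almost every $u$, with respect to any nondegenerate Gaussian measure, $z_n$ is asymptotically normal and efficient as in Corollary 3.2*(iii).

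*Proof* The mappings $T_0$ and $T_{-1}$ are nonexpansive, with fixed point sets $GMEP(\Theta,\varphi,B)$ and $VI(C,B_1)$. The mean $G$ is the gradient of the objective in (1.2). It satisfies (H2) with $\sigma=1+\mu\bar\gamma-\gamma k$, and it satisfies (H3) at every point. Thus Theorem 3.1 applies.

The solution $q(u)$ is a Lipschitz function of $u$, and $\Psi(w)=q(u-w)$. By Lemma 2.6, $\Psi'$ exists and is linear for almost every $u$. □

Next we show that the number of evaluations per sample has to grow. A *method with budget $\{N_n\}$* chooses, one after another, the points at which a mapping $T$ is evaluated. Each point is a measurable function of a random seed and of the values already received. The estimate $\hat x_n$ is a measurable function of the seed and of the first $N_n$ values. The seed may contain all the samples, and there is no restriction on memory or computation. The adaptive choice of coordinates in the proof follows the idea of Nemirovsky and Yudin [26].

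**Theorem 3.4** *Let $H$ be infinite-dimensional, let $e_0,u$ be orthonormal, and let $G(x,\xi)=x-u+\xi e_0$ with $\xi$ standard normal. Let $N_n\ge n$ be integers. For every method with budget $\{N_n\}$ there is a nonexpansive mapping $T:H\to H$ with the following properties:*

(i) *$\Omega=F(T)$ is nonempty and $\delta(x)\le\|x-Tx\|$ for all $x\in H$;*

(ii) *$q_n\in q+\mathbb Re_0$ for all $n$;*

(iii) *with probability at least $1/2$,*

$$\operatorname{dist}(\hat x_n,\,q+\mathbb Re_0)\ge\frac1{5\sqrt{N_n+1}}\quad\text{for all } n\ge1.$$

*Proof* Take an orthonormal sequence $\{f_i\}$ orthogonal to $e_0$ and $u$. Put $e_k=f_{i_k}$, where $i_1<i_2<\cdots$ will be chosen in Step 3. Let $E_k$ be the orthogonal projection onto the closed span of $\{f_i:i\ge i_k\}$. Define

$$\tau_k=\frac1{4k},\qquad q^*=-\sum_{k\ge1}\tau_ke_k,\qquad\eta_k=u+e_k+\sum_{1\le l<k}\tau_le_l,\qquad s_k=\tau_k+\sum_{1\le l<k}\tau_l^2,$$

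$$\phi_k(x)=\langle\eta_k,x-q^*\rangle=\langle\eta_k,x\rangle+s_k.$$

The function $\phi_k$ depends only on $i_1,\dots,i_k$. For $l>k$, direct computation gives

$$\langle\eta_k,\eta_l\rangle=1+s_k\ge\tfrac12\|\eta_k\|^2,\qquad\|\eta_l-\eta_k\|\le2,\qquad s_k-s_l\ge\frac1{16k^2}. \tag{3.16}$$

For the last inequality, note that $s_k-s_{k+1}=\frac1{4k(k+1)}-\frac1{16k^2}\ge\frac1{16k^2}$.

**Step 1:** We construct $T$. Let $C_k=\{\phi_k\le0\}$, $\Omega=\bigcap_kC_k$ and

$$R_kx=(2P_{C_k}-I)x=x-\frac{2\phi_k(x)_+}{\|\eta_k\|^2}\,\eta_k.$$

Each $R_k$ is nonexpansive, maps $H$ into $C_k$, and fixes the points of $C_k$. By (3.16) it increases none of the functions $\phi_l$. Hence $R_k\cdots R_1x\in C_1\cap\dots\cap C_k$.

Write $R_k\cdots R_1x=x-\sum_{j\le k}t_j\eta_j$ with $t_j\ge0$. These points are bounded, since $q^*$ is a common fixed point. Their components along $u$ show that $\sum_jt_j<\infty$. As $\|\eta_j\|\le2$, the limit

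$$Tx=\lim_{k\to\infty}R_k\cdots R_1x$$

exists in norm. The mapping $T$ is a nonexpansive retraction onto $\Omega$, which proves (i).

The vectors $\eta_k$ converge weakly to $u-q^*$. Thus $\langle u-q^*,x-q^*\rangle\le0$ on $\Omega$, and so $q=P_\Omega u=q^*$. The set $\Omega$ is invariant under translations along $e_0$, and $\bar\varepsilon_n\in\mathbb Re_0$. Hence $q_n=P_\Omega(u-\bar\varepsilon_n)=q-\bar\varepsilon_n$, which proves (ii).

**Step 2:** We show that

$$\|E_kx\|\le\frac1{32k^2}\quad\Longrightarrow\quad Tx=R_k\cdots R_1x. \tag{3.17}$$

Put $x'=R_{k-1}\cdots R_1x$, so that $E_kx'=E_kx$. For $l>k$, the vector $\eta_l-\eta_k$ lies in the range of $E_k$. By (3.16),

$$\phi_l(x')-\phi_k(x')\le2\|E_kx\|-\frac1{16k^2}\le0.$$

Using (3.16) again, we get $\phi_l(R_kx')\le\phi_l(x')-\phi_k(x')_+\le0$. Every later mapping $R_l$ therefore fixes $R_kx'$.

**Step 3:** We choose the indices. Consider the simulated run in which the $k$th query is answered by $R_k\cdots R_1$. Suppose that $i_1,\dots,i_{k-1}$ have been chosen. They determine, as functions of the seed, the $k$th simulated query and the simulated estimates $\hat x_n$ with $N_n=k-1$. There are finitely many such estimates, because $N_n\ge n$.

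For every random vector $X$ in $H$, $\sum_{i\ge j}\langle X,f_i\rangle^2\to0$ almost surely as $j\to\infty$. We can therefore choose $i_k$, larger than the earlier indices, so that with probability at least $1-2^{-k-1}$ all these finitely many vectors satisfy $\|E_kX\|\le1/(32k^2)$.

With probability at least $1/2$, this happens for every $k$. On that event, (3.17) and induction show that the simulated run is the actual run on $T$. For $k=N_n+1$ we have $E_ke_0=0$ and

$$\|E_kq\|^2=\frac1{16}\sum_{l\ge k}\frac1{l^2}\ge\frac1{16k}.$$

Consequently,

$$\operatorname{dist}(\hat x_n,\,q+\mathbb Re_0)\ge\|E_kq\|-\|E_k\hat x_n\|\ge\frac1{4\sqrt k}-\frac1{32k^2}\ge\frac1{5\sqrt k}.\qquad\square$$

**Corollary 3.5** *Let $H$ be infinite-dimensional and let $N_n\ge n$ be integers. The following are equivalent:*

(i) *some method, given $P_C$ and $\pi$ and using $n$ samples and at most $N_n$ evaluations of the mappings for its $n$th estimate, satisfies* (1.5) *for every problem fulfilling* (H1)–(H4);

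(ii) *$N_n/n\to\infty$.*

*When they hold,* (IS) *with suitable $\{\lambda_n\}$ is such a method.*

*Proof* The problem in Theorem 3.4 satisfies (H1)–(H4) with $C=H$ and one mapping. If $N_n/n$ is bounded along a subsequence, then (1.5) fails for this problem along that subsequence. Thus (i) implies (ii).

Conversely, assume (ii), and put

$$\ell_n=\inf_{k\ge n}\min\bigl\{\lfloor N_k/k\rfloor^{1/2},\,1+\log k\bigr\}.$$

Then $\ell_1=1$, and $\ell_n$ is nondecreasing and tends to infinity. Define

$$\lambda_1=1,\qquad\lambda_{n+1}=\min\Bigl\{\Bigl(1+\frac1{2n}\Bigr)\lambda_n,\ \ell_{n+1}\Bigr\}.$$

Since $\prod_n(1+\frac1{2n})=\infty$, this sequence satisfies (C1). It satisfies (C2) for every $\nu$, because $\lambda_n\le1+\log n$. For $k\le n$ we have $m_k=\lceil\lambda_k^2\rceil\le\lfloor N_n/n\rfloor$, so the first $n$ iterations use at most $N_n$ evaluations. Theorem 3.1 gives (i). □

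**Remark 3.1**

(1) Ordinary averaging does not give Theorem 3.1, even with exact projections. Take $H=\mathbb R$, $\Omega=[0,\infty)$ and $G(x,\xi)=x+\xi$ with $\xi$ standard normal, so that $q=0$. Run (1.6) from $x_1=0$ with $\alpha_n=n^{-a}$, $\frac12<a<1$. By induction, $x_n\ge(x_n')_+$, where $x_1'=0$ and $x'_{n+1}=(1-\alpha_n)x_n'-\alpha_n\xi_n$. Again by induction, the centered Gaussian variable $x'_{n+1}$ has variance at least $\alpha_n/2$. Hence $\mathbb Ex_{n+1}\ge(\alpha_n/4\pi)^{1/2}$, and the averages $\bar x_n$ satisfy $n\,\mathbb E\bar x_n^2\to\infty$. For (IS), Corollary 3.2(ii) with $\Psi(w)=(-w)_+$ gives $n\,\mathbb Ez_n^2\to\frac12$.

(2) Compared with [8,9], Theorem 3.1(a) needs no finite dimension, constraint qualification, strict complementarity or active manifold, and it covers non-Gaussian limits. It does not contain those results. We require global strong monotonicity, as in [4], and we evaluate the samples at points which may lie outside $\Omega$. Nonconvex sets, which are allowed in [9], are not covered.

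(3) When $\Psi'$ is not linear, we claim equivalence with $q_n$ (and with the sample-average solution under Corollary 3.2(iv)), but not minimax optimality.

(4) The threshold in Corollary 3.5 is exact, but we do not claim that the powers of $\lambda_n$ in Theorem 3.1 are best possible. The lower bound uses infinitely many dimensions and makes no assertion for a fixed finite dimension.
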